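# Inner-Loop Error Without an Error Floor: Sharp Trade-offs Between Accuracy and Running Time

Claude

*Autonomous unpublished manuscript*

*Key words*: inexact proximal methods, acceleration, constrained estimation, lower bounds, 1-bit matrix completion

## 1. Introduction

Many constrained estimators are computed by two nested loops. The outer loop takes proximal gradient steps, and the inner loop approximates each proximal point. The running time then depends heavily on how accurate the inner loop must be. The usual analyses require its error to tend to zero, because a fixed error leaves a floor in the bound on the objective.

R. Chen's *Interplay Between Statistical Accuracy and Running Time Cost* (below, "Chen") observes that statistical analysis tolerates slightly infeasible outputs. The convergence theorem of that paper still has an error floor. We show that the tolerance for infeasibility removes the floor completely, at the optimal accelerated rate, and we determine exactly how much infeasibility this takes.

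### 1.1. Framework and Results

The problem is
$$\min_X\ F(X)=f(X)+g(X)\quad\text{s.t.}\quad X\in C=C_1\cap\dots\cap C_J. \tag{1}$$
Here $f$ is convex and $L$-smooth near $C$, $g$ is convex, and the $C_j$ are closed and convex. Let $X^*$ be a minimizer, $F^*=F(X^*)$, $X_0\in C$ and $R=\|X_0-X^*\|$. Call $\tilde X$ a **$(\delta,v)$-solution** if
$$F(\tilde X)\le F^*+\delta,\qquad \operatorname{dist}(\tilde X,C)\le v. \tag{2}$$
These are Chen's approximate conditions with every constraint tolerance equal to $v$.

Suppose that each inner loop ends within distance $\delta_0$ of the exact proximal point. With step size $1/L$, Chen's Theorem 1 gives, after $K$ iterations, $v=\delta_0$ and
$$\delta=\frac{LR^2}{2K}+(L_f+L_g)\delta_0+LD\delta_0+L\delta_0^2, \tag{3}$$
where $L_f,L_g$ are Lipschitz constants and $D$ bounds the diameter of $C$. We prove the following.

1. **No error floor (Theorem 1).** With $K$ gradients and $K$ inner loops, one can attain, for any $v\in[\delta_0,2\delta_0]$,
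$$\delta=\frac{12LR^2}{K(K+1)}+(L_f+L_g)(2\delta_0-v). \tag{4}$$
At $v=2\delta_0$, the objective bound does not depend on the inner error at all.

2. **Finite inner work (Theorem 2).** If $v=9\delta_0$ is allowed, a second method has rate $4LR^2/K^2$ after an initial phase. It runs the inner loop $O(1+D^2/\delta_0^2)$ times *in total*, always at a bounded distance from $C$.

3. **Optimality (Theorem 3).** The second term of (4) is optimal, including its constant, so $2\delta_0$ is the exact threshold at which the floor disappears. The query distance in Theorem 2 is also optimal in order.

4. **Logarithmically many SVDs (Theorem 4).** For 1-bit completion of a $d\times d$ matrix with $n$ expected observations and rank parameter $r$, the rate of Davenport et al. (2014) is reached with $O(\log(2+n/(rd)))$ singular value decompositions (SVDs). Chen's Theorem 4 needs order $(d^3/(rn))^{3/2}$ to certify that rate.

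### 1.2. Related Literature

Schmidt et al. (2011) and Villa et al. (2013) recover the accelerated rate when the proximal errors decay fast enough. Patrascu and Necoara (2018) study inexact projections. Li and Wang (2026) obtain total complexity $O(\delta^{-1/2}\log(1/\delta))$ for conic polyhedral penalties. In these analyses the inner tolerance must shrink for the bound to vanish. For inexact gradients, d'Aspremont (2008) and Devolder et al. (2014) give bounds with a floor and with accumulating errors, respectively. We know of no earlier $O(1/K^2)$ bound that holds under fixed, adversarial errors in the proximal point.

With exact access to each constraint, Kundu et al. (2018) achieve $\delta,v=O(1/K)$. Zhang et al. (2024) reach one-sided guarantees like (2) by bisection, at accelerated rates up to a logarithm. Mahdavi et al. (2012) save projections by using exact constraint gradients. Our general results need only approximate access to $C$.

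The closest idea is that of Kakade et al. (2009), who compensate for an approximate linear optimization oracle by using infeasible points. Garber and Kretzu (2022) use infeasible projections that do not increase the distance to any feasible point. A bound on the projection error does not imply that property.

Several of our ingredients are borrowed. Accelerated dual averaging is due to Nesterov (2005) and Tseng (2008). Predicting an iterate by its predecessor follows optimistic online learning (Rakhlin and Sridharan 2013). The shortened steps of Algorithm 2.2 resemble the damping of Carmon et al. (2022). The main new ingredient is Lemma 1.

In matrix completion, linear convergence to statistical precision under restricted smoothness goes back to Agarwal et al. (2012), whose iterates are subject to both a nuclear-norm and an entrywise constraint. Y. Chen and Wainwright (2015) and Ding et al. (2020) treat non-quadratic losses for exactly low-rank matrices. Bounding the entries of a trace-norm predictor by a transformation appears in Shamir and Shalev-Shwartz (2014). Theorem 4 needs no exact rank, no incoherence and no projection onto an intersection.

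### 1.3. Organization of the Paper

Section 2 contains the general algorithms, their guarantees and the lower bounds. Section 3 treats 1-bit matrix completion, and Section 4 discusses limitations. The proofs follow the references.

### 1.4. Notation and Definition

We write $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_{op}$ for the Frobenius, nuclear and operator norms. Let $\mathcal R(v,C)=\{X:\operatorname{dist}(X,C)\le v\}$. The indicator $I_C$ is $0$ on $C$ and $\infty$ elsewhere, and
$$\operatorname{Prox}_\psi(W)=\arg\min_X\ \psi(X)+\tfrac12\|X-W\|^2 .$$
We call $f$ *$L$-smooth* on a convex set if, for all $X,Y$ in that set,
$$0\le f(X)-f(Y)-\langle\nabla f(Y),X-Y\rangle\le \tfrac L2\|X-Y\|^2 .$$
The function $g$ is convex and finite everywhere. Its own proximal map, without constraints, is available exactly, as it is in Chen's inner loop.

## 2. General Framework

### 2.1. Statistical-Optimization Interplay

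Let $\bar F$ be a population objective and $X_t\in C$ the true parameter. Since $F^*\le F(X_t)$, every $(\delta,v)$-solution satisfies
$$\bar F(\tilde X)-\bar F(X_t)\le\delta+\sup_{X\in\mathcal R(v,C)}\big[(\bar F-F)(X)-(\bar F-F)(X_t)\big].$$
The two tolerances enter differently. The error $\delta$ adds to the risk, so it must be as small as the statistical error. The violation $v$ only enlarges the set in the supremum. If $C$ contains a ball of radius $v$ about the origin, then $\mathcal R(v,C)\subset 2C$, which typically costs a constant factor at every sample size. We therefore aim to move the whole inner error from $\delta$ into $v$.

### 2.2. Template Algorithm

The first algorithm uses the inner loop only to locate a ball containing the exact proximal point. It then takes its own proximal step inside that ball, ignoring $C$.

**Algorithm 2.1.** Set $Z_0=X_0$, $a_k=k/(8L)$ and $A_k=a_1+\dots+a_k$, with $A_0=0$. For $k\ge1$:

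1. Let $Y_k=(A_{k-1}X_{k-1}+a_kZ_{k-1})/A_k$ and $G_k=\nabla f(Y_k)$.
2. Run the inner loop to obtain $\tilde P_k$ and a bound $\epsilon_k\ge\|\tilde P_k-P_k\|$, where
$$P_k=\operatorname{Prox}_{A_k(g+I_C)}\Big(\tfrac32Z_0-\tfrac12Z_{k-1}-\sum_{i\le k}a_iG_i\Big).$$
3. Let
$$Z_k=\arg\min_{\|Z-\tilde P_k\|\le\epsilon_k}\ a_k\big(\langle G_k,Z\rangle+g(Z)\big)+\tfrac14\|Z-Z_{k-1}\|^2 .$$
4. Let $X_k=(A_{k-1}X_{k-1}+a_kZ_k)/A_k$.

When $g=0$, step 3 projects $Z_{k-1}-2a_kG_k$ onto a ball. In general, one replaces the ball constraint by a penalty $\frac\lambda2\|Z-\tilde P_k\|^2$ and searches over the scalar $\lambda\ge0$. Each trial is one proximal evaluation of $g$. The search need not be exact: a trial point at distance $\epsilon_k'\ge\epsilon_k$ from $\tilde P_k$ solves step 3 exactly for the valid bound $\epsilon_k'$.

Algorithm 2.1 may query points far from $C$, where some inner loops are slower. The second algorithm avoids this. It asks only for approximate projections $\widetilde{\operatorname{Proj}}_C$, and it asks rarely.

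**Algorithm 2.2.** Let $\delta_0,D>0$. Choose $\rho\ge8\delta_0$ and put $m=\lceil64D\delta_0/\rho^2\rceil$. Start from $A_0=0$, $N=0$ and $Z=V=W=X_0$. For $k\ge1$:

1. Let $\bar a>0$ solve $L\bar a^2=A_{k-1}+\bar a$. Put $Y_k=(A_{k-1}X_{k-1}+\bar aZ)/(A_{k-1}+\bar a)$ and $Z(a)=\operatorname{Prox}_{ag}(Z-a\nabla f(Y_k))$.
2. If $\|Z(\bar a)-V\|<\rho$, take $a_k=\bar a$ (a *full step*). Otherwise take $a_k\in(0,\bar a]$ with $\|Z(a_k)-V\|=\rho$ (a *boundary step*).
3. Set $Z\leftarrow Z(a_k)$, $A_k=A_{k-1}+a_k$ and $X_k=(A_{k-1}X_{k-1}+a_kZ)/A_k$.
4. After a boundary step, perform in order
$$N\leftarrow N+1,\qquad W\leftarrow W+\tfrac12(Z-V),\qquad V\leftarrow\widetilde{\operatorname{Proj}}_C(W),\qquad Z\leftarrow V .$$
Then, if $m$ divides $N$, *reset* $W\leftarrow V$. If $N\ge16D^2/\rho^2$, stop and define all later iterates to be $X_k$.

The weight in step 2 exists because $Z(a)$ is continuous and $\|Z(0)-V\|<\rho$.

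### 2.3. Optimization Convergence Analysis

The following regret inequality does not involve the size of the sets $B_k$.

**Lemma 1.** *Let $C$ be nonempty, closed and convex, let $Z_0$ be any point, and let $\varphi_1,\dots,\varphi_K$ be finite convex functions. For each $k$, put*
$$P_k=\arg\min_{X\in C}\ \tfrac34\|X-Z_0\|^2-\tfrac14\|X-Z_{k-1}\|^2+\sum_{i\le k}\varphi_i(X).$$
*Let $B_k$ be any closed convex set containing $P_k$, and let $Z_k$ minimize $\varphi_k+\frac14\|\cdot-Z_{k-1}\|^2$ over $B_k$. Then, for every $U\in C$,*
$$\sum_{k=1}^K\Big(\varphi_k(Z_k)-\varphi_k(U)+\tfrac18\|Z_k-Z_{k-1}\|^2\Big)\le\tfrac34\|U-Z_0\|^2. \tag{5}$$

**Theorem 1 (No Error Floor).** *Run Algorithm 2.1 with arbitrary error bounds $\epsilon_k\ge0$. Suppose that $f$ is $L$-smooth on $\mathcal R(2\max_{k\le K}\epsilon_k,C)$. Then*
$$F(X_K)-F^*\le\frac{12LR^2}{K(K+1)},\qquad \operatorname{dist}(X_K,C)\le\frac{4}{K(K+1)}\sum_{k=1}^Kk\,\epsilon_k . \tag{6}$$
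*In particular, the violation is at most $2\delta_0$ when every $\epsilon_k=\delta_0>0$. In that case, suppose also that $F$ is $(L_f+L_g)$-Lipschitz on $\mathcal R(2\delta_0,C)$, and let $\bar P=\sum_ka_k\tilde P_k/A_K$. For each $v\in[\delta_0,2\delta_0]$, the point*
$$X_K+(2-v/\delta_0)(\bar P-X_K)$$
*is a $(\delta,v)$-solution with $\delta$ given by (4).*

**Remark 1.** At Chen's violation $v=\delta_0$, bound (4) is smaller than (3) for all $K\ge23$. Bound (6) needs no Lipschitz constant, bounded domain or interior point. If $\epsilon_k\to0$, however slowly, the violation also tends to zero.

**Remark 2.** The setting differs from Chen's in three ways. The error bound must be known to the algorithm. Smoothness is used on the $2\delta_0$-neighborhood of $C$ instead of the $\delta_0$-neighborhood. Finally, the inner loop is called with longer steps. The next theorem limits the length of the queries.

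**Theorem 2 (Finite Inner Work).** *Suppose that $C$ has diameter at most $D$ and that $f$ is $L$-smooth on $\mathcal R(\rho+\delta_0,C)$. Suppose also that*
$$\|\widetilde{\operatorname{Proj}}_C(W)-\operatorname{Proj}_C(W)\|\le\delta_0\quad\text{whenever}\quad\operatorname{dist}(W,C)\le\rho+32D\delta_0/\rho. \tag{7}$$
*Then Algorithm 2.2 makes at most $\lceil16D^2/\rho^2\rceil$ inner calls in its entire run. Every iterate lies within $\rho+\delta_0$ of $C$, and*
$$F(X_K)-F^*\le\frac{4LR^2}{K^2}\qquad\text{for all }K\ge\max\{1,32R^2/\rho^2\}.$$

**Remark 3.** Suppose the inner loop has only *relative* accuracy: its error is at most $q\operatorname{dist}(W,C)$, with $0<q\le1/40$. Chen's Proposition 3.2 states a guarantee of this form for $t$ steps of ADMM, with $q$ proportional to $t^{-1/2}$. Then (7) holds with $\delta_0=5qD$ and $\rho=8\delta_0$. So $\lceil1/(100q^2)\rceil$ inner loops of fixed length suffice for *every* objective accuracy, with violation at most $45qD$.

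### 2.4. Optimality

The order $LR^2/K^2$ cannot be improved with $K$ gradients, even without constraints (Nemirovski and Yudin 1983). For the other terms, consider deterministic methods that know $f,g,X_0,\delta_0$ and $D$. They may compute without limit, but they learn about $C$ only through at most $K$ inner calls, with any step sizes.

**Theorem 3 (Lower Bounds).** *For every $K$, the following hold.*

*(a) Let $D\ge2\delta_0\ge v$. If a method returns a $(\delta,v)$-solution on every one-dimensional instance with linear $f,g$ of slopes $L_f,L_g$, then*
$$\delta\ge(L_f+L_g)(2\delta_0-v).$$

*(b) Let $g=0$ and $b\ge\delta_0>0$. Suppose the error bound $\delta_0$ is guaranteed only for queries in $\mathcal R(b,C)$. If a method returns a $(\delta,v)$-solution on every instance in dimension $K+3$ with linear $L_f$-Lipschitz $f$, then*
$$\delta\ge L_f\Big(\frac{D\delta_0}{3b}-2v\Big).$$

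**Remark 4.** With query distance $b$, a vanishing objective error therefore requires $v\ge\max\{2\delta_0,D\delta_0/(6b)\}$. Theorem 2 matches this within an absolute constant whenever $b\ge\max\{16\delta_0,12\sqrt{D\delta_0}\}$: take $\rho=\max\{8\delta_0,64D\delta_0/b\}$.

Part (b) also explains the term $LD\delta_0$ in (3). Chen's method has $b\le L_f/L+\delta_0$ and $v=\delta_0$. Under these restrictions the term is unavoidable when $L\delta_0\le L_f\ll LD$.

## 3. Application to 1 Bit Matrix Completion

Let $d_1,d_2\ge2$ and $\tau=\alpha\sqrt{rd_1d_2}$. The unknown matrix $M$ lies in both
$$C_1=[-\alpha,\alpha]^{d_1\times d_2}\qquad\text{and}\qquad C_2=\{X:\|X\|_*\le\tau\}.$$
Each index belongs to $\Omega$ independently with probability $n/(d_1d_2)$. On $\Omega$ we observe independent signs $y_{ij}$ with $\mathbb P(y_{ij}=1)=l(M_{ij})$.

On $[-\alpha,\alpha]$, the link $l$ is twice differentiable with values in $(0,1)$. The losses $\phi_{1}=-\log l$ and $\phi_{-1}=-\log(1-l)$ are convex there, as Chen's framework requires. Put
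$$L_\alpha=\sup_{|x|\le\alpha}\frac{|l'(x)|}{l(x)(1-l(x))},\qquad \tilde L_\alpha=\sup_{|x|\le\alpha}\max_{y=\pm1}\phi_y''(x),\qquad \mu_\alpha=2\inf_{|x|\le\alpha}l'(x)^2,$$
and assume $0<\tilde L_\alpha<\infty$. The logistic and probit links satisfy these assumptions and have $\mu_\alpha>0$. For $X\in C_1$, let $\mathcal D(X)$ be the average over entries of the Kullback–Leibler divergence $\mathrm{KL}(l(M_{ij})\,\|\,l(X_{ij}))$. This is the error measure of Chen's Theorem 4.

### 3.1. Statistical-Optimization Interplay

Extend each $\phi_y$ beyond $[-\alpha,\alpha]$ by its tangent lines at the endpoints, and set
$$f(X)=\frac1n\sum_{(i,j)\in\Omega}\phi_{y_{ij}}(X_{ij}).$$
Write $\operatorname{clip}=\operatorname{Proj}_{C_1}$ and $Q=\{X:\|X\|_*\le3\tau\}$. For an absolute constant $c_0$, let
$$\varepsilon_n=c_0L_\alpha\alpha\sqrt{\frac{r(d_1+d_2)}n}\sqrt{1+\frac{(d_1+d_2)\log(d_1d_2)}n}.$$
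This is the rate that Davenport et al. (2014) prove for the exact constrained maximum likelihood estimator.

**Proposition 1.** *For a suitable $c_0$, with probability at least $1-1/(d_1+d_2)$, all $Z\in Q$ and $Z'\in Q\cup\operatorname{clip}(Q)$ satisfy*
$$\mathcal D(\operatorname{clip}Z)\le f(Z)-f(M)+\varepsilon_n, \tag{8}$$
$$f(Z)\le f(Z')+\langle\nabla f(Z'),Z-Z'\rangle+\frac{\tilde L_\alpha}{2d_1d_2}\|Z-Z'\|^2+\varepsilon_n. \tag{9}$$

By (8), the box constraint can be imposed after optimizing. By (9), the step size can be $d_1d_2/n$ times larger than global smoothness allows.

### 3.2. Optimization Algorithm

**Algorithm 3.1.** Set $\tilde M_0=0$ and $a=d_1d_2/(4\tilde L_\alpha)$. Fix any $0\le\delta_0\le\alpha\sqrt{r\max\{d_1,d_2\}}$. Stage $s\ge1$ starts from $Z_0=\tilde M_{s-1}$. For $k=1,\dots,K$:

1. Let $G_k=\nabla f(Z_{k-1})$.
2. Find $\tilde P_k$ within $\delta_0$ of $\operatorname{Proj}_{C_2}\big(\frac32Z_0-\frac12Z_{k-1}-a\sum_{i\le k}G_i\big)$.
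3. Let $Z_k$ be the projection of $Z_{k-1}-2aG_k$ onto the ball of radius $\delta_0$ about $\tilde P_k$.

The stage returns $\tilde M_s=\operatorname{clip}\bar Z$, where $\bar Z=\frac1K\sum_{k=1}^KZ_k$.

Each iteration uses one SVD, which may be inexact.

### 3.3. Optimization Convergence

**Proposition 2.** *On the event of Proposition 1, every stage has $\bar Z\in Q$ and*
$$f(\bar Z)-f(M)\le\frac{3\tilde L_\alpha}K\,\frac{\|\tilde M_{s-1}-M\|^2}{d_1d_2}+\varepsilon_n .$$

### 3.4. Overall Result

**Theorem 4.** *With probability at least $1-1/(d_1+d_2)$, Algorithm 3.1 satisfies, for every $K\ge1$,*
$$\mathcal D(\tilde M_1)\le2\varepsilon_n+\frac{3\alpha^2\tilde L_\alpha}K .$$
*On the same event, if $\mu_\alpha>0$ and $K\ge6\tilde L_\alpha/\mu_\alpha$, then for every $S\ge1$,*
$$\mathcal D(\tilde M_S)\le4\varepsilon_n+\mu_\alpha\alpha^2\,2^{-S}.$$
*Hence, for a fixed link and fixed $\alpha$ with $\mu_\alpha>0$, error $5\varepsilon_n$ is reached with $O\big(\log(2+\frac n{r(d_1+d_2)})\big)$ SVDs.*

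**Remark 5.** Take $d_1=d_2=d$ and $n\ge d\log d$. With $T$ outer and $t$ inner iterations, the bound in Chen's Theorem 4 contains terms of order $d^2/(nT)$ and $d^2/(n\sqrt t)$. Reducing both to $\sqrt{rd/n}$ takes
$$Tt\gtrsim\big(d^3/(rn)\big)^{3/2}\ge(d/r)^{3/2}$$
SVDs. When $n$ is of order $rd\log d$, Theorem 4 needs only $O(\log\log d)$.

## 4. Discussion

Under the criterion (2), the accuracy of the inner loop governs feasibility, and the number of outer iterations governs the objective. The two can be chosen independently.

Some questions remain open. We do not know whether the initial phase and the number of inner calls in Theorem 2 are optimal. When each $C_j$ has an exact projection and $v$ must be very small, single-loop methods can use fewer projections in total. Theorem 4 is a statement about statistical error: its output lies in $C_1$ but need not lie in $C_2$.

Theorems 1 and 2 also apply to Chen's panel-data program. We draw no statistical corollary there, because Chen's Theorem 5 needs a further identifiability assumption. To see this, let each unit adopt treatment at time $T/2$ or never, each with probability $1/2$. Let $L^*_{it}=L_{\max}u_i\mathbb 1\{t>T/2\}$, with independent uniform signs $u_i$. The data carry no information about $u_i$ for a treated unit. Every estimator therefore has expected mean squared error at least $L_{\max}^2/4$, although the rank is one.

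## References

Agarwal A, Negahban S, Wainwright MJ (2012) Fast global convergence of gradient methods for high-dimensional statistical recovery. *Ann. Statist.* 40(5).

Carmon Y, Hausler D, Jambulapati A, Jin Y, Sidford A (2022) Optimal and adaptive Monteiro–Svaiter acceleration. *NeurIPS*.

Chen R. Interplay between statistical accuracy and running time cost: A framework and cases. Manuscript submitted to *Operations Research*.

Chen Y, Wainwright MJ (2015) Fast low-rank estimation by projected gradient descent: General statistical and algorithmic guarantees. arXiv:1509.03025.

d'Aspremont A (2008) Smooth optimization with approximate gradient. *SIAM J. Optim.* 19(3).

Davenport MA, Plan Y, van den Berg E, Wootters M (2014) 1-bit matrix completion. *Information and Inference* 3(3).

Devolder O, Glineur F, Nesterov Y (2014) First-order methods of smooth convex optimization with inexact oracle. *Math. Program.* 146.

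Ding L, Zhang Y, Chen Y (2020) Low-rank matrix recovery with non-quadratic loss: Projected gradient method and regularity projection oracle. arXiv:2008.13777.

Garber D, Kretzu B (2022) New projection-free algorithms for online convex optimization with adaptive regret guarantees. arXiv:2202.04721.

Kakade SM, Kalai AT, Ligett K (2009) Playing games with approximation algorithms. *SIAM J. Comput.* 39(3).

Kundu A, Bach F, Bhattacharyya C (2018) Convex optimization over intersection of simple sets: Improved convergence rate guarantees via an exact penalty approach. *AISTATS*. arXiv:1710.06465.

Ledoux M, Talagrand M (1991) *Probability in Banach Spaces* (Springer).

Li H, Wang X (2026) A near-optimal total complexity for the inexact accelerated proximal gradient method via quadratic growth. arXiv:2604.04551.

Mahdavi M, Yang T, Jin R, Zhu S, Yi J (2012) Stochastic gradient descent with only one projection. *NIPS*.

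Nemirovski AS, Yudin DB (1983) *Problem Complexity and Method Efficiency in Optimization* (Wiley).

Nesterov Y (2005) Smooth minimization of non-smooth functions. *Math. Program.* 103.

Patrascu A, Necoara I (2018) On the convergence of inexact projection primal first-order methods for convex minimization. *IEEE Trans. Automat. Control* 63(10).

Rakhlin A, Sridharan K (2013) Online learning with predictable sequences. *COLT*.

Schmidt M, Le Roux N, Bach F (2011) Convergence rates of inexact proximal-gradient methods for convex optimization. *NIPS*.

Seginer Y (2000) The expected norm of random matrices. *Combin. Probab. Comput.* 9(2).

Shamir O, Shalev-Shwartz S (2014) Matrix completion with the trace norm: Learning, bounding, and transducing. *J. Mach. Learn. Res.* 15.

Tseng P (2008) On accelerated proximal gradient methods for convex-concave optimization. Technical report, University of Washington.

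Villa S, Salzo S, Baldassarre L, Verri A (2013) Accelerated and inexact forward-backward algorithms. *SIAM J. Optim.* 23(3).

Zhang H, Chen L, Xu J, Zhang J (2024) Functionally constrained algorithm solves convex simple bilevel problems. *NeurIPS*.

# Proofs of Statements

The overall result of Section 3 is proved first, followed by its statistical ingredient, the general results and the optimization bound for the example.

We repeatedly use the *three-point inequality*, which follows from strong convexity. If $Z^+$ minimizes $\varphi+c\|\cdot-Z\|^2$ over a convex set containing $U$, where $\varphi$ is convex and $c>0$, then
$$\varphi(Z^+)+c\|Z^+-Z\|^2\le\varphi(U)+c\|U-Z\|^2-c\|U-Z^+\|^2. \tag{EC.1}$$

## EC.1. Proof of Theorem 4

Proposition 2 and (8) give
$$\mathcal D(\tilde M_s)\le\frac{3\tilde L_\alpha}K\,\frac{\|\tilde M_{s-1}-M\|^2}{d_1d_2}+2\varepsilon_n .$$
Since $\|M\|^2\le\alpha^2d_1d_2$, the first claim follows.

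Pinsker's inequality and the mean value theorem give $\mathcal D(X)\ge\mu_\alpha\|X-M\|^2/(d_1d_2)$ for $X\in C_1$. When $K\ge6\tilde L_\alpha/\mu_\alpha$, we therefore have
$$\mathcal D(\tilde M_1)\le\tfrac12\mu_\alpha\alpha^2+2\varepsilon_n,\qquad \mathcal D(\tilde M_s)\le\tfrac12\mathcal D(\tilde M_{s-1})+2\varepsilon_n .$$
Induction proves the second claim. For the SVD count, take $K=\lceil6\tilde L_\alpha/\mu_\alpha\rceil$ and $S=\max\{1,\lceil\log_2(\mu_\alpha\alpha^2/\varepsilon_n)\rceil\}$. ∎

## EC.2. Proof of Proposition 1

The extended losses are convex and $L_\alpha$-Lipschitz, and their derivatives are $\tilde L_\alpha$-Lipschitz. Hence
$$\phi_y(z)-\phi_y(z')-\phi_y'(z')(z-z')\le\omega(z-z'),\qquad\omega(u)=\int_0^{|u|}\min\{\tilde L_\alpha t,2L_\alpha\}\,dt .$$
The function $\omega$ is $2L_\alpha$-Lipschitz and satisfies $0\le\omega(u)\le\tilde L_\alpha u^2/2$.

Let $\bar f=\mathbb Ef$ and $Q'=Q\cup\operatorname{clip}(Q)$. Define
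$$\Gamma_1=\sup_{Z\in Q}\big|(f-\bar f)(Z)-(f-\bar f)(0)\big|,$$
$$\Gamma_2=\sup_{Z\in Q,\,Z'\in Q'}\Big|\frac1n\sum_{(i,j)\in\Omega}\omega(Z_{ij}-Z'_{ij})-\frac1{d_1d_2}\sum_{i,j}\omega(Z_{ij}-Z'_{ij})\Big| .$$
The properties of $\omega$ give (9) with $\Gamma_2$ in place of $\varepsilon_n$.

Next, $\bar f$ is the average over entries of the convex functions
$$x\mapsto l(M_{ij})\phi_1(x)+(1-l(M_{ij}))\phi_{-1}(x).$$
Each has derivative zero at $M_{ij}\in[-\alpha,\alpha]$, so clipping does not increase it. Thus, for $Z\in Q$,
$$\mathcal D(\operatorname{clip}Z)=\bar f(\operatorname{clip}Z)-\bar f(M)\le\bar f(Z)-\bar f(M)\le f(Z)-f(M)+2\Gamma_1 .$$
It remains to bound $\Gamma=2\Gamma_1+\Gamma_2$.

Let $h=\log(d_1+d_2)\ge1$, and write $|\xi|_h=(\mathbb E|\xi|^h)^{1/h}$. Let $\zeta_{ij}$ be independent uniform signs and $\Xi_{ij}=\zeta_{ij}\mathbb 1\{(i,j)\in\Omega\}$. We use three published facts.

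* **Symmetrization** (Ledoux and Talagrand 1991, Lemma 6.3). For independent processes $\xi_i$,
$$\Big|\sup_t\big|\textstyle\sum_i(\xi_i(t)-\mathbb E\xi_i(t))\big|\Big|_h\le2\Big|\sup_t\big|\sum_i\zeta_i\xi_i(t)\big|\Big|_h .$$
* **Contraction** (ibid., Theorem 4.12). If the $\psi_i$ are $\Lambda$-Lipschitz with $\psi_i(0)=0$ and $T$ is bounded, then
$$\Big|\sup_{t\in T}\big|\textstyle\sum_i\zeta_i\psi_i(t_i)\big|\Big|_h\le2\Lambda\Big|\sup_{t\in T}\big|\sum_i\zeta_it_i\big|\Big|_h .$$
* **Operator norm** (Davenport et al. 2014, Appendix A, using Seginer 2000). For an absolute constant $c$,
$$\sigma:=\big|\,\|\Xi\|_{op}\big|_h\le c\sqrt{n/d_1+n/d_2+\log(d_1+d_2)} .$$

We apply contraction conditionally on the data. By duality of the nuclear and operator norms, $\sup_{Z\in Q}|\langle\Xi,Z\rangle|$ has $h$-norm at most $3\tau\sigma$. By contraction, the same supremum over $\operatorname{clip}(Q)$ has $h$-norm at most $6\tau\sigma$. So the supremum of $|\langle\Xi,Z-Z'\rangle|$ over $Q\times Q'$ has $h$-norm at most $12\tau\sigma$.

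Now symmetrize, and apply contraction to $\phi_{y_{ij}}-\phi_{y_{ij}}(0)$ and to $\omega$. This gives
$$|\Gamma_1|_h\le12L_\alpha\tau\sigma/n,\qquad|\Gamma_2|_h\le96L_\alpha\tau\sigma/n .$$
By Markov's inequality, $\Gamma\le120eL_\alpha\tau\sigma/n$ except with probability $e^{-h}=1/(d_1+d_2)$. Finally,
$$\frac{\tau\sigma}n\le c\alpha\sqrt{\frac{r(d_1+d_2)}n}\sqrt{1+\frac{d_1d_2\log(d_1+d_2)}{n(d_1+d_2)}} .$$
Since $d_1+d_2\le d_1d_2\le(d_1+d_2)^2$, the choice $c_0=120ec$ suffices. ∎

## EC.3. Proof of Lemma 1

Define the $1$-strongly convex functions
$$H_k(X)=\tfrac34\|X-Z_0\|^2-\tfrac14\|X-Z_k\|^2+\sum_{i\le k}\varphi_i(X).$$
Let $\Phi_k=\min_CH_k$ and $\Delta_k=Z_k-Z_{k-1}$.

The point $P_k$ minimizes the $1$-strongly convex function $H_{k-1}+\varphi_k$ over $C$. The difference $H_k-(H_{k-1}+\varphi_k)$ is affine with gradient $\Delta_k/2$. So, for every $X\in C$,
$$H_k(X)\ge H_k(P_k)+\tfrac12\|X-P_k\|^2+\tfrac12\langle\Delta_k,X-P_k\rangle\ge H_k(P_k)-\tfrac18\|\Delta_k\|^2 .$$

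Because $P_k\in B_k$, we may apply (EC.1) with $U=P_k$ and $c=\frac14$:
$$H_k(P_k)-H_{k-1}(P_k)=\varphi_k(P_k)+\tfrac14\|P_k-Z_{k-1}\|^2-\tfrac14\|P_k-Z_k\|^2\ge\varphi_k(Z_k)+\tfrac14\|\Delta_k\|^2 .$$

Because $P_k\in C$, we also have $H_{k-1}(P_k)\ge\Phi_{k-1}$. These three inequalities give
$$\Phi_k\ge\Phi_{k-1}+\varphi_k(Z_k)+\tfrac18\|\Delta_k\|^2 .$$
Sum over $k$, and use $\Phi_0\ge0$ together with $\Phi_K\le H_K(U)\le\frac34\|U-Z_0\|^2+\sum_k\varphi_k(U)$. ∎

## EC.4. Proof of Theorem 1

We first record the standard acceleration inequality, in a form that allows shortened steps.

**Lemma EC.1.** *Let $A\ge0$ and $0<a\le\bar a$. Let $X,Z,Z^+$ lie in a convex set on which $f$ is $L$-smooth. Let $\ell$ be the linearization of $f$ at $Y=(AX+\bar aZ)/(A+\bar a)$, and put $X^+=(AX+aZ^+)/(A+a)$. Then*
$$(A+a)F(X^+)\le AF(X)+a(\ell+g)(Z^+)+\frac{L\bar a^2}{2(A+\bar a)}\|Z^+-Z\|^2 .$$

*Proof.* Suppose first that $a=\bar a$. Then $X^+-Y=\frac{\bar a}{A+\bar a}(Z^+-Z)$, and smoothness gives
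$$F(X^+)\le(\ell+g)(X^+)+\tfrac L2\|X^+-Y\|^2 .$$
The claim follows because $\ell+g$ is convex and $(\ell+g)(X)\le F(X)$.

Now let $a=\theta\bar a$, and let $\bar X$ be the point obtained with weight $\bar a$. Then
$$(A+a)X^+=(1-\theta)AX+\theta(A+\bar a)\bar X .$$
Apply convexity of $F$, the first case and $\theta\le1$. ∎

Let $\ell_k$ be the linearization of $f$ at $Y_k$. Put $\varphi_k=a_k(\ell_k+g)$, and let $B_k$ be the ball in step 3. Completing the square shows that the points $P_k$ and $Z_k$ of Algorithm 2.1 are those of Lemma 1.

We have $P_k\in C$ and $\|Z_k-P_k\|\le2\epsilon_k$. So all $X_k,Y_k,Z_k$ lie in the region where $f$ is smooth. Since $X_K=\sum_ka_kZ_k/A_K$, convexity of $C$ gives
$$\operatorname{dist}(X_K,C)\le2\sum_ka_k\epsilon_k/A_K ,$$
which is the second bound in (6).

Since $A_k=k(k+1)/(16L)$, we have $La_k^2/(2A_k)\le\frac18$. Lemma EC.1 gives
$$A_kF(X_k)\le A_{k-1}F(X_{k-1})+\varphi_k(Z_k)+\tfrac18\|Z_k-Z_{k-1}\|^2 .$$
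Sum over $k$, apply (5) with $U=X^*$, and use $\varphi_k(X^*)\le a_kF^*$. The result is $A_K(F(X_K)-F^*)\le\frac34R^2$, which is the first bound in (6).

If every $\epsilon_k=\delta_0$, then $\|X_K-\bar P\|\le\delta_0$ and $\operatorname{dist}(\bar P,C)\le\delta_0$. The interpolated point is within $v-\delta_0$ of $\bar P$, so its violation is at most $v$. It is within $2\delta_0-v$ of $X_K$, so the Lipschitz condition gives (4). ∎

## EC.5. Proof of Theorem 2

**Validity of the queries.** We argue by induction on the inner calls. Initially, and after each reset, $W$ is within $\delta_0$ of $C$. Up to the next reset it moves at most $m$ times, by $\rho/2$ each time. So every query satisfies
$$\operatorname{dist}(W,C)\le\delta_0+m\rho/2\le\rho+32D\delta_0/\rho ,$$
and (7) applies. Thus $V\in\mathcal R(\delta_0,C)$ at all times, and all of $Z,X_k,Y_k$ lie in $\mathcal R(\rho+\delta_0,C)$. The stopping rule bounds the number of calls.

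**Summing over phases.** Let $Z_k^-$ and $Z_k$ be the values of $Z$ just before and just after step 3. Lemma EC.1, followed by (EC.1) with $c=\frac12$ and $U=X^*$, gives
$$A_k(F(X_k)-F^*)-A_{k-1}(F(X_{k-1})-F^*)\le\tfrac12\|X^*-Z_k^-\|^2-\tfrac12\|X^*-Z_k\|^2 .$$
Suppose that $K$ iterations have been executed, $N$ of them boundary steps. The boundary steps end phases $0,\dots,N-1$, and the remaining iterations, if any, form phase $N$.

Let $V_i,W_i$ be the values of $V,W$ during phase $i$. In that phase $Z$ starts at $V_i$. Let $s_i$ be its total displacement, so that $\|s_i\|=\rho$ for $i<N$. Telescoping within each phase gives
$$A_K(F(X_K)-F^*)\le\sum_{i=0}^N\Big(\langle X^*-V_i,s_i\rangle-\tfrac12\|s_i\|^2\Big). \tag{EC.2}$$

**A potential for $W$.** Put $E(W)=\|X^*-W\|^2-\operatorname{dist}(W,C)^2$. Then $E\ge0$ and $E(W_0)=R^2$. The squared distance to $C$ is convex with gradient $2(W-\operatorname{Proj}_CW)$. Therefore
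$$\langle X^*-\operatorname{Proj}_CW,s\rangle\le E(W)-E(W+s/2)+\tfrac14\|s\|^2 .$$
Moreover, $\|V_i-\operatorname{Proj}_CW_i\|\le\delta_0$. Without a reset this follows from (7), and after a reset it follows from $W_i=V_i\in\mathcal R(\delta_0,C)$. So term $i$ of (EC.2) is at most
$$E(W_i)-E(W_i+s_i/2)+\big(\delta_0\|s_i\|-\tfrac14\|s_i\|^2\big).$$
The bracket is at most $-\rho^2/8$ for $i<N$, and at most $\delta_0^2\le\rho^2/64$ for $i=N$. If $N=0$ it can be dropped, because $V_0=\operatorname{Proj}_CW_0$.

A reset replaces $W$ by a point $V$ within $\delta_0$ of $\operatorname{Proj}_CW$. The projection inequality gives $\|X^*-\operatorname{Proj}_CW\|^2\le E(W)$, so
$$E(V)\le\|X^*-V\|^2\le E(W)+2D\delta_0+\delta_0^2\le E(W)+\tfrac3{64}m\rho^2 .$$
There are at most $N/m$ resets. Adding all contributions yields
$$A_K(F(X_K)-F^*)\le R^2-N\rho^2\big(\tfrac18-\tfrac1{64}-\tfrac3{64}\big)=R^2-\frac{N\rho^2}{16}. \tag{EC.3}$$

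**The rate.** If the algorithm has stopped, (EC.3) and $R\le D$ show that its output has value at most $F^*$.

Otherwise, let $K\ge32R^2/\rho^2$. The right side of (EC.3) is then at most $R^2(1-2N/K)$, which settles the case $N\ge K/2$. Suppose $N<K/2$. Each full step increases $\sqrt{A_k}$ by at least $a_k/(2\sqrt{A_k})=1/(2\sqrt L)$, so $A_K\ge(K-N)^2/(4L)$. Since $1-2N/K\le(1-N/K)^2$, we obtain $F(X_K)-F^*\le4LR^2/K^2$. ∎

## EC.6. Proof of Theorem 3

**(a)** Take $f(x)=L_fx$, $g(x)=L_gx$ and $X_0=\delta_0$. Consider the two constraint sets
$$C^+=[\delta_0,D+\delta_0],\qquad C^-=[-\delta_0,D-\delta_0].$$
Answer a query at $w$ with step size $\eta$ by projecting $w-\eta L_g$ onto $[0,D]$. This answer is within $\delta_0$ of the exact one for both sets, so the method returns the same point $x$ on both.

The violation bound for $C^+$ forces $x\ge\delta_0-v$. On $C^-$, the objective error is then at least $(L_f+L_g)(2\delta_0-v)$.

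**(b)** Fix a unit vector $e$. Let $f=-L_f\langle e,\cdot\rangle$ and $X_0=0$, and let $B$ be the ball of radius $D/2$ about the origin. For a unit vector $\nu$, write $H_\nu=\{x:\langle\nu,x\rangle\le0\}$. Then
$$\operatorname{Proj}_{H_\nu\cap B}=\operatorname{Proj}_B\circ\operatorname{Proj}_{H_\nu},$$
because the two successive displacements are normal to $H_\nu$ and to $B$, respectively, at the final point.

Run the method, answering each query by its projection onto $H_e\cap B$. Choose a unit vector $u$ orthogonal to $e$, to all queries and to the output $x$. Define
$$\tan\theta=\delta_0/b\le1,\qquad\nu=e\cos\theta-u\sin\theta,\qquad C=H_\nu\cap B .$$

We check that the answers are valid for $C$. For a query $w$, put $t=\max\{\langle e,w\rangle,0\}$. Its projections onto $H_e$ and $H_\nu$ are $w-te$ and $w-t\nu\cos\theta$, which are $t\sin\theta$ apart. If $\operatorname{dist}(w,C)\le b$, then $t\cos\theta\le b$, and hence $t\sin\theta\le\delta_0$. Since $\operatorname{Proj}_B$ is nonexpansive, the answer has error at most $\delta_0$.

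The violation bound gives $\langle e,x\rangle\cos\theta\le v$, so $f(x)\ge-\sqrt2L_fv$. On the other hand, $\frac D2(e\sin\theta+u\cos\theta)\in C$, so
$$F^*\le-\frac{L_fD}2\sin\theta\le-\frac{L_fD\delta_0}{2\sqrt2\,b}.$$
Subtracting the two bounds proves the claim. ∎

## EC.7. Proof of Proposition 2

For $k\ge1$, the point $Z_k$ is within $2\delta_0$ of $C_2$. Therefore
$$\|Z_k\|_*\le\tau+2\delta_0\sqrt{\min\{d_1,d_2\}}\le3\tau .$$
Thus $Z_k,\bar Z\in Q$, and every stage starts in $\operatorname{clip}(Q)$.

Put $\varphi_k(X)=a\big(f(Z_{k-1})+\langle G_k,X-Z_{k-1}\rangle\big)$. By convexity, $\varphi_k(M)\le af(M)$. By (9) and the choice of $a$,
$$af(Z_k)\le\varphi_k(Z_k)+\tfrac18\|Z_k-Z_{k-1}\|^2+a\varepsilon_n .$$
The iterates of a stage are those of Lemma 1 with $C=C_2$. Sum over $k$, apply (5) with $U=M$, and use convexity of $f$:
$$f(\bar Z)-f(M)\le\frac{3\|Z_0-M\|^2}{4aK}+\varepsilon_n .$$
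Substituting $a=d_1d_2/(4\tilde L_\alpha)$ and $Z_0=\tilde M_{s-1}$ completes the proof. ∎
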